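# A short proof of practical stability for extremum seeking in monotone Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krilašević and Grammatico introduced an extremum seeking algorithm for merely monotone games, together with a semi-global practical stability theorem. We give a short, self-contained proof in which one integral inequality replaces the averaging, singular perturbation and robustness theorems used originally. We assume that the equilibrium set is nonempty and bounded, and that the costs are $C^1$ and the dither frequencies distinct. For rationally independent frequencies, continuous costs with a continuous pseudogradient suffice. Stability is meant in slow time, for bounded initial filter states and fixed ratios between the agents' parameters. The original statement leaves several of these conditions implicit, and we show by examples that it is false without them.

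## I. Introduction

In payoff-based learning, each agent observes only its own cost. Extremum seeking lets the agent recover its partial gradient by adding a sinusoidal dither to its action, correlating the measured cost with the dither, and filtering the result. When the pseudogradient is merely monotone, gradient play can cycle, so the estimate has to drive a different flow. The closed loop then has three time scales: those of the dither, the filter and the actions.

*Literature review:* Frihauf, Krstić and Başar [2] applied extremum seeking to Nash equilibrium (NE) problems. Gadjov and Pavel [3] found a flow that converges in merely monotone games when gradients are available. Krilašević and Grammatico combined the two ideas in [1, Thm. 1], which is the result proved here. Their argument passes through an averaged system, its unperturbed version, a boundary layer system and a reduced system. It treats the last by LaSalle's principle, and returns to the algorithm through three general theorems for hybrid systems, on singular perturbations [4], robustness [5] and averaging [6]. We know of no other proof for this algorithm. General results that transfer stability from a limit system to an oscillatory one include [7], [8] and, for extremum seeking, [9]. Williams [10] handles nonsmooth objectives by means of rationally independent frequencies.

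*Contribution:* We compare the algorithm directly with the flow of [3]. The simplification is that we never need to show that the filter state approaches the pseudogradient. Only the *integral* of their difference has to be small, and this follows by integrating the filter equation once. Monotonicity then gives closeness of trajectories in one line. For $C^1$ costs, the only tools beyond calculus are Peano's theorem, Barbalat's lemma and Dini's theorem. The proof needs neither a Lipschitz pseudogradient, nor strictly convex costs, nor a small filter gain.

The individual devices have precedents. Step 1 below is essentially the convergence result of [3]. Step 2 is the classical freezing argument of averaging [11], and its nonsmooth case follows the computation in [10]. Eliminating a fast linear variable by integration, as in Step 3, is familiar from the small-mass limit of Brownian motion [12]. Step 4 uses a standard estimate for monotone equations, cf. [13], followed by the restarting argument of [8].

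*Notation:* $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$ are Euclidean, $\operatorname{col}$ stacks vectors, and $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. The cosine of a vector is taken entrywise. The index $i$ refers to agents, and $k,l$ to scalar coordinates. A continuous function $\beta(r,\tau)$ on $\mathbb R_+^2$ is of class $\mathcal{KL}$ if it vanishes at $r=0$, is strictly increasing in $r$, and is nonincreasing in $\tau$ with limit zero.

**Definition 1 (SGPAS).** Consider a system with state $(x,\xi,\varphi)\in\mathbb R^n\times\mathbb R^m\times\mathbb T^m$ and positive parameters $\eta_1,\eta_2,\eta_3$, which determine a rate $\theta>0$. Let $d(x)$ be the distance from $x$ to a set $\mathcal A\subset\mathbb R^n$. The set $\mathcal A\times\mathbb R^m\times\mathbb T^m$ is *semi-globally practically asymptotically stable* (SGPAS) in the time $\theta t$, as $(\eta_1,\eta_2,\eta_3)\to0$, if there is $\beta\in\mathcal{KL}$ with the following property. Given $\Delta,v>0$, if $\eta_1$, then $\eta_2$, then $\eta_3$ are taken sufficiently small, every solution with

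$$d(x(0))\le\Delta,\qquad \|\xi(0)\|\le\Delta \tag{1}$$

satisfies, throughout its domain,

$$d(x(t))\le\beta\big(d(x(0)),\theta t\big)+v. \tag{2}$$

This property does not depend on the norm used to define $d$.

## II. Problem statement

Agent $i\in\{1,\dots,N\}$ chooses $u_i\in\mathbb R^{m_i}$ and has the cost $J_i(u)$, where $u=\operatorname{col}(u_1,\dots,u_N)\in\mathbb R^m$. Define

$$F(u)=\operatorname{col}\big((\nabla_{u_i}J_i(u))_i\big),\qquad \mathcal S=F^{-1}(0),\qquad \mathcal A=\{\operatorname{col}(u,u):u\in\mathcal S\}.$$

Each scalar coordinate $k$ is assigned a dither frequency $\kappa_k>0$, and these frequencies are pairwise distinct.

**Standing assumption 1 (Regularity).** Each $J_i$ is continuous on $\mathbb R^m$ and differentiable in $u_i$, and $F$ is continuous. In addition, at least one of the following holds:

- (a) every $J_i$ is $C^1$ on $\mathbb R^m$;
- (b) $\kappa_1,\dots,\kappa_m$ are linearly independent over $\mathbb Q$.

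**Standing assumption 2 (Monotonicity and equilibria).** We have $\langle F(u)-F(u')\mid u-u'\rangle\ge0$ for all $u,u'$, and $\mathcal S$ is nonempty and bounded.

Monotonicity makes $J_i$ convex in $u_i$, so $\mathcal S$ is the set of NE. The set $\mathcal A$ is compact, as the definition of SGPAS in [1] requires.

**Remark 1.** In [1], $J_i$ is assumed to be $C^1$, strictly convex and radially unbounded in $u_i$, and continuous in the other variables. This implies the first sentence of Standing assumption 1. Indeed, if differentiable convex functions on $\mathbb R^n$ converge pointwise to a differentiable function, then they and their gradients converge uniformly on compact sets [14, Thms. 10.8, 25.7]. The proof in [1] also expands $J_i$ in *all* variables with a quadratic remainder, so it belongs to case (a). Case (b) asks no more of the costs than the printed hypothesis does. Section IV-B shows that the result can fail when neither case holds.

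## III. Stability of zeroth-order equilibrium seeking

We describe the $k$-th oscillator of [1] by its phase, $\mu_k=(\cos\varphi_k,\sin\varphi_k)$. Agent $i$ has positive gains $\gamma_i,\varepsilon_i$ and a positive amplitude $a_i$. Let $\boldsymbol\gamma,\boldsymbol\varepsilon,A$ be the diagonal matrices that repeat these numbers $m_i$ times. For a coordinate $k$ of agent $i$, the gradient estimate is

$$\tilde F_k(u,\varphi)=\frac2{a_i}\,J_i(u+A\cos\varphi)\cos\varphi_k. \tag{3}$$

The algorithm of [1] is

$$\begin{aligned}
\dot z&=\boldsymbol\gamma\boldsymbol\varepsilon\,(u-z), &\qquad \dot u&=\boldsymbol\gamma\boldsymbol\varepsilon\,(z-u-\xi),\\
\dot\xi&=\boldsymbol\gamma\,\big(\tilde F(u,\varphi)-\xi\big), & \dot\varphi&=2\pi\kappa.
\end{aligned} \tag{4}$$

Write $\boldsymbol\gamma=\bar\gamma\tilde{\boldsymbol\gamma}$, $\boldsymbol\varepsilon=\bar\varepsilon\tilde{\boldsymbol\varepsilon}$ and $A=\bar a\tilde A$, where a bar denotes the maximum over the agents. The matrices $\tilde{\boldsymbol\gamma},\tilde{\boldsymbol\varepsilon},\tilde A$ stay fixed while $\bar\gamma,\bar\varepsilon,\bar a$ are tuned. Put

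$$x=\operatorname{col}(z,u),\qquad\theta=\bar\gamma\bar\varepsilon,\qquad\Lambda=\tilde{\boldsymbol\gamma}\tilde{\boldsymbol\varepsilon}.$$

On $\mathbb R^{2m}$ we use the inner product $\langle\cdot\mid\cdot\rangle_*$ with weight $\operatorname{diag}(\Lambda^{-1},\Lambda^{-1})$, and $d$ is the distance to $\mathcal A$ in the norm $\|\cdot\|_*$.

The fixed ratios, the slow time in (2) and the bound on $\xi(0)$ in (1) are not spelled out in [1, Thm. 1]. Section IV-B and the Appendix show that the statement is false without any one of them.

**Theorem 1.** *Under Standing assumptions 1 and 2, there is $\beta\in\mathcal{KL}$ with the following property. For all $\Delta,v>0$ there is $\delta>0$, and for each $\bar a\in(0,\delta]$ there is $\theta^*>0$, such that whenever*

$$\bar\varepsilon\le\delta\quad\text{and}\quad\bar\gamma\bar\varepsilon\le\theta^*,$$

*every maximal solution of (4) satisfying (1) exists for all $t\ge0$, is bounded, and satisfies (2).*

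*In particular, $\mathcal A\times\mathbb R^m\times\mathbb T^m$ is SGPAS in the time $\theta t$ both as $(\bar a,\bar\varepsilon,\bar\gamma)\to0$ and as $(\bar\varepsilon,\bar a,\bar\gamma)\to0$.*

The first of these orders appears in the statement of [1, Thm. 1], and the second at the end of its proof.

*Proof.*

**Step 1: the flow with exact gradients.** Let $M(x)=\operatorname{col}\big(\Lambda(z-u),\,\Lambda(u-z+F(u))\big)$ and $e=u-z$. For any two points $x,x'$,

$$\langle M(x)-M(x')\mid x-x'\rangle_*=\|e-e'\|^2+\langle F(u)-F(u')\mid u-u'\rangle\ge\|e-e'\|^2. \tag{5}$$

The equation $\dot x=-M(x)$ has local solutions by Peano's theorem, and the points of $\mathcal A$ are constant solutions. By (5), the distance between two solutions never increases. Hence forward solutions are unique, bounded and global. They define a continuous semiflow $\Phi_\tau$, along which $d$ is nonincreasing.

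Taking $x'\in\mathcal A$ in (5) gives $\int_0^\infty\|e\|^2<\infty$ along each solution. The solution and its derivative are bounded, so $\|e\|^2$ and $\dot e=-\Lambda(2e+F(u))$ are uniformly continuous in time. Barbalat's lemma says that if a function has a finite limit at infinity and a uniformly continuous derivative, then the derivative tends to zero. Applied to $\int_0^\tau\|e\|^2$ and then to $e$, it gives $e\to0$ and $\dot e\to0$. Thus $F(u)\to0$, every cluster point of the solution lies in $\mathcal A$, and $d(\Phi_\tau(x))\downarrow0$.

By Dini's theorem, this convergence is uniform on each compact set $\{d\le r\}$. Therefore

$$\beta(r,\tau):=\frac r{1+\tau}+\max_{y\in\mathcal A,\ \|b\|_*\le1}d\big(\Phi_\tau(y+rb)\big)$$

is of class $\mathcal{KL}$, and

$$d(\Phi_\tau(x))\le\min\{d(x),\ \beta(d(x),\tau)\}. \tag{6}$$

**Step 2: the dither.** Let $U\subset\mathbb R^m$ be compact and let $\rho>0$. We claim that there is $a^*>0$, and for each $\bar a\le a^*$ there are $c,K>0$, such that

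$$\Big\|\int_{t_0}^{t_1}\big(\tilde F(u,\varphi)-F(u)\big)\,ds\Big\|\le\rho\,(t_1-t_0)+K \tag{7}$$

for every $C^1$ curve $u:[t_0,t_1]\to U$ with $\|\dot u\|\le c$ and every solution of $\dot\varphi=2\pi\kappa$.

First let $u\in U$ be constant, and let $k$ be a coordinate of agent $i$. In case (a), as $\bar a\to0$,

$$\tilde F_k=\frac{2J_i(u)}{a_i}\cos\varphi_k+\sum_l\frac{A_{ll}}{a_i}\,\partial_lJ_i(u)\;2\cos\varphi_l\cos\varphi_k+o(1),$$

uniformly on $U\times\mathbb T^m$. The frequencies are positive and distinct. Hence, over an interval of length $L$, the mean of $2\cos^2\varphi_k$ is $1+O(1/L)$ and the means of the other trigonometric factors are $O(1/L)$, uniformly in the initial phases. The coefficient of $2\cos^2\varphi_k$ is $F_k(u)$.

In case (b), we use the Kronecker–Weyl theorem: the time means of a continuous function of $(u,\varphi)$ converge to its mean $\mathbb E$ over $\varphi\in\mathbb T^m$, uniformly in $u\in U$ and in the initial phases (see [10, Cor. 1]). Integration by parts in $\varphi_k$ gives

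$$\mathbb E\,\tilde F_k(u,\varphi)=\mathbb E\big[2\sin^2\varphi_k\;F_k(u+A\cos\varphi)\big],$$

which tends to $F_k(u)$ uniformly on $U$ as $\bar a\to0$.

In both cases, for each small $\bar a$ there is $L>0$ such that, for constant $u\in U$, the mean of $\tilde F-F$ over any interval of length $L$ has norm at most $\rho/2$. A curve with $\|\dot u\|\le c$ moves by at most $cL$ on such an interval. For small $c$, uniform continuity then bounds the mean along the curve by $\rho$. Cutting $[t_0,t_1]$ into intervals of length $L$ and a remainder proves (7) for any $K>L\max_{U\times\mathbb T^m}\|\tilde F-F\|$.

**Step 3: the filter.** Fix $\Delta$ and $v$, where we may assume $v<1$. Let $D=\{d\le\Delta+1\}$, and let $U$ be the projection of this compact set on the $u$ coordinates. Choose $T>0$ and $B$ with

$$\beta(\Delta+1,T)\le v/2,\qquad B=\Delta+1+\max_U\|F\|.$$

The number $\rho\in(0,1]$ will be fixed in Step 4. The letter $C$ denotes constants that are independent of $\rho,\bar a,\bar\varepsilon,\bar\gamma$, of the solution and of time. Put $\delta=\min\{\rho,a^*\}$, fix $\bar a\le\delta$, take $c,K$ from Step 2, and let $\bar\varepsilon\le\delta$.

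Consider a solution of (4) satisfying (1), and a time $t$ such that $x\in D$ on $[0,t]$. Each $\xi_k$ is a weighted mean of its initial value and of past values of $\tilde F_k$. So $|\xi_k|\le\max\{\Delta,\max_{U\times\mathbb T^m}\|\tilde F\|\}$ on $[0,t]$, and $\|\dot u\|/\theta$ has a bound there that is independent of the gains, the solution and $t$. We can therefore choose $\theta^*$ so that $\theta\le\theta^*$ implies

$$\|\dot u\|\le c\quad\text{and}\quad\theta K\le\rho .$$

The filter equation reads $\tilde F=\boldsymbol\gamma^{-1}\dot\xi+\xi$. Substituting it in (7) gives, for $0\le t_0\le t_1\le t$,

$$\Big\|\boldsymbol\gamma^{-1}\big(\xi(t_1)-\xi(t_0)\big)+\int_{t_0}^{t_1}\big(\xi-F(u)\big)\,ds\Big\|\le\rho\,(t_1-t_0)+K. \tag{8}$$

We use this inequality twice. First, suppose that $\xi_k(t_1)>B$, and let $t_0$ be the last earlier time at which $\xi_k=B$. On $[t_0,t_1]$ we have $\xi_k-F_k(u)\ge1\ge\rho$, so the $k$-th coordinate in (8) gives $\xi_k(t_1)\le B+\bar\gamma K$. The same argument applies to $-\xi_k$. Hence

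$$\bar\varepsilon\,|\xi_k|\le\bar\varepsilon B+\theta K\le(B+1)\rho\quad\text{on }[0,t].$$

Second, multiply (8) by $\theta$. Since $\theta\boldsymbol\gamma^{-1}=\bar\varepsilon\tilde{\boldsymbol\gamma}^{-1}$, the boundary term has norm at most $C\rho$, and so

$$\theta\,\Big\|\int_{t_0}^{t_1}\big(\xi-F(u)\big)\,ds\Big\|\le C\rho\qquad\text{whenever }\theta(t_1-t_0)\le T. \tag{9}$$

**Step 4: comparison with the flow.** Let $t_0=\max\{0,\,t-T/\theta\}$. For $s\in[t_0,t]$, put

$$w(s)=\Phi_{\theta(s-t_0)}(x(t_0)),\qquad p(s)=\theta\int_{t_0}^s\operatorname{col}\big(0,\ \Lambda(\xi-F(u))\big).$$

Then $w\in D$ by (6), $\|p\|_*\le C\rho$ by (9), and $\dot x+\dot p=-\theta M(x)$ by (4). Since $M$ is monotone by (5) and bounded on $D$,

$$\frac{d}{ds}\,\tfrac12\|x+p-w\|_*^2=-\theta\,\langle M(x)-M(w)\mid x-w+p\rangle_*\le\theta\,\|M(x)-M(w)\|_*\|p\|_*\le C\theta\rho .$$

The vector $x+p-w$ vanishes at $t_0$, and $\theta(t-t_0)\le T$. Hence $\|x(t)-w(t)\|_*\le C\sqrt\rho$. As $C$ does not depend on $\rho$, we may fix $\rho$ at the outset so that this bound is at most $v/2$. Then

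$$d(x(t))\le d(w(t))+v/2 .$$

Now apply (6):

- If $t_0=0$, then $d(w(t))\le\min\{\Delta,\ \beta(d(x(0)),\theta t)\}$.
- If $t_0>0$, then $d(w(t))\le\beta(\Delta+1,T)\le v/2$.

In both cases (2) holds at time $t$, and $d(x(t))\le\Delta+v<\Delta+1$. So there is no first time at which $d(x)$ reaches $\Delta+1$. Thus $x$ stays in $D$, and (2) holds throughout the domain of the solution. By Step 3, $\xi$ is bounded as well, so a maximal solution exists for all $t\ge0$. ∎

## IV. Examples

### A. The bilinear game

The first simulation in [1] uses $J_1=-J_2=(u_1-u_1^*)(u_2-u_2^*)$. These costs are not strictly convex in the agents' own actions, so they fall outside the assumptions printed there. They are smooth, $F$ is monotone and $\mathcal S=\{u^*\}$. Hence Theorem 1 applies with any two distinct positive frequencies.

### B. Failure under resonant dithers

Take two scalar agents with equal gains, and let

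$$J_1=\tfrac12u_1^2+h(u_2),\qquad J_2=\tfrac12u_2^2,\qquad\kappa_1=2\kappa_2,$$

where $h$ is locally Lipschitz. Then $F(u)=u$ and $\mathcal A=\{0\}$, and the printed assumptions of [1] hold. Start from $x=0$, $\xi=0$, $\varphi=0$, so that (2) would give $d(x(t))\le v$ for all $t$.

Fix the amplitudes and $\bar\varepsilon$, and let $\bar\gamma\to0$. By first-order averaging for periodic Lipschitz vector fields [11, Ch. 2], the solution converges to that of the averaged system, uniformly on bounded intervals of the time $\bar\gamma t$. In the averaged system agent 2 remains at zero, while

$$z_1'=\bar\varepsilon(u_1-z_1),\qquad u_1'=\bar\varepsilon(z_1-u_1-\xi_1),\qquad\xi_1'=u_1+b-\xi_1,$$

where

$$b=\frac1{\pi a_1}\int_0^{2\pi}h(a_2\cos\psi)\cos2\psi\,d\psi .$$

The characteristic polynomial $\lambda^3+(1+2\bar\varepsilon)\lambda^2+3\bar\varepsilon\lambda+\bar\varepsilon^2$ is Hurwitz, so $u_1\to-b$. Thus, if $v<|b|$, then (2) fails for all small $\bar\gamma$.

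- For $h(s)=|s|$ and $a_1=a_2$, we get $b=4/(3\pi)$ at every amplitude. So the alternative (a) or (b) cannot be dropped.
- For $h(s)=s^2$ and $a_1=a_2^2$, we get $b=1/2$. So the amplitude ratios cannot be left unrestricted, even for smooth costs.

## V. Conclusion

Under Standing assumptions 1 and 2 and with fixed parameter ratios, the algorithm of [1] is SGPAS in the sense of Definition 1 for two elementary reasons. The integrated filter equation makes the accumulated gradient error small, and a monotone flow is insensitive to errors with small integral.

## Appendix

The examples below have two scalar agents and smooth costs, and they satisfy the printed standing assumptions of [1]. They are not used in the proof of Theorem 1.

### A. On slow time and the gain ratios

Let $J_i=\frac12u_i^2$. As $\bar\gamma\to0$ with the other parameters fixed, $x(t)\to x(0)$ for each $t$. If (2) held with $t$ in place of $\theta t$, we would obtain $d(x(0))\le\beta(d(x(0)),t)+v$ for all $t$. This is false when $d(x(0))>v$.

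Similarly, letting $\gamma_2\to0$ or $\varepsilon_2\to0$ with everything else fixed freezes $(z_2,u_2)$ and leaves $\theta$ unchanged. So (2) cannot hold uniformly over all gain ratios.

### B. On the initial filter state

In the same game, fix all parameters and initial data except $\xi_1(0)=n$, and let $n\to\infty$. If (2) held for all $n$, then $x$, and hence $\tilde F$, would be bounded on $[0,1]$ uniformly in $n$. Then $\xi_1(t)=n\exp(-\gamma_1t)+O(1)$, and (4) would give $u_1(1)\to-\infty$, a contradiction.

### C. On unbounded equilibrium sets

Let $J_2=\frac12(u_1-u_2)^2$ and $J_1=J_2+u_2$, so that $\mathcal S=\{u_1=u_2\}$. Fix the parameters and start from $z=u=(n,n)$, $\xi=0$, $\varphi=0$, where $d=0$.

Suppose that (2) holds for all $n$. Then $u_1-u_2$ and $u-z$ are bounded on $[0,1]$, uniformly in $n$. The same follows in turn for $\tilde F_2$, $\xi_2$, $u_2-n$ and $u_1-n$. Hence $\tilde F_1=(2n/a_1)\cos\varphi_1+O(1)$, and so $\xi_1=nq(t)+O(1)$, where $q$ is continuous, independent of $n$ and not identically zero on $[0,1]$. By (4),

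$$u_1(t)-n=-\gamma_1\varepsilon_1\,n\int_0^tq(s)\,ds+O(1),$$

which contradicts the uniform bound on $u_1-n$.
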